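\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\TC}{\mathrm{Top}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}

\title{\bf On Truthful Heterogeneous Facility Location with \\ Max-Variant Cost and Fully Private Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\allowdisplaybreaks

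\maketitle

\begin{abstract}
We study deterministic mechanisms for locating $k$ facilities when each agent privately knows both her position and the facilities she approves, and pays her distance to the farthest of them. If $k \geq 2$ facilities must occupy distinct candidate locations on a line, and there are at least three candidates, then every strategyproof mechanism with a finite approximation ratio has a dictator, who obtains her best location whenever she approves a single facility. For two facilities and $n$ agents, the best ratio for the social cost is then exactly $2n-1$. If facilities may share a candidate location, then, for every $k$, one strategyproof mechanism is $3$-approximate for the social cost, the max cost, and every monotone symmetric norm of the costs. The factor $3$ is optimal for the first two objectives. If, in addition, every point of the line (or of a tree) is available, then the exact minimum social cost is achieved by a weakly group-strategyproof mechanism. The previous bound was $k$, on the line and with public positions.
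\end{abstract}

\section{Introduction} \label{sec:intro}
We study the following problem. There are $k$ facilities $F_1,\dots,F_k$ and a set $N=[n]$ of $n \geq 2$ {\em agents}. The {\em type} $(x_i,A_i)$ of agent $i$ consists of a position $x_i$ on the real line and a non-empty set $A_i \subseteq [k]$ of {\em approved} facilities. Both parts of the type are private. A {\em profile} lists one type for each agent, and $N_j$ is the set of agents that approve $F_j$ in it.

The facilities are to be placed at points of a given set $C = \{c_1 < \dots < c_m\}$ of {\em candidate locations}, so a {\em solution} is a vector $\by \in C^k$. In the {\em exclusive model}, a solution is feasible if its coordinates are pairwise different. In the {\em shared model}, all solutions are feasible. Writing $d$ for distance, the {\em max-variant cost} of agent $i$ is
$$\cost_i(\by) = \max_{j \in A_i} d(x_i,y_j).$$
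For $\ell \in [n]$, the {\em top-$\ell$ cost} of a solution is the sum of its $\ell$ largest individual costs:
$$\TC_\ell(\by) = \max_{S \subseteq N: |S|=\ell} \ \sum_{i \in S} \cost_i(\by).$$
The two extremes are the {\em max cost} $\MC = \TC_1$ and the {\em social cost} $\SC = \TC_n$.

For given $n$, $k$ and $C$, a {\em mechanism} maps each reported profile to a feasible solution $\bw$. All mechanisms in this paper are deterministic. The {\em approximation ratio} of a mechanism for an objective $f$ is the least $\rho$ such that $f(\bw) \leq \rho \cdot f(\by)$ for all profiles and all feasible $\by$. A mechanism is {\em strategyproof} if no agent can lower her cost by misreporting her position, her approved set, or both. It is {\em weakly group-strategyproof} if no non-empty set of agents has a joint misreport that strictly lowers the cost of each of its members.

The exclusive model with two facilities and {\em public} approved sets is due to \citet{zhao}, who obtained ratios of $2n+1$ for the social cost and $9$ for the max cost. \citet{lotfi} achieved $11$ and $5$ with a single mechanism, whose truthfulness relies on knowing who approves what. They asked what can be done for the top-$\ell$ costs, and what happens when positions and preferences are both private. The max-variant has also been studied with {\em public positions} and private preferences, for facilities that can be placed anywhere on the line. For the social cost in that setting, \citet{chen} gave a $2$-approximation for two facilities, and \citet{sha} gave a $k$-approximation for $k$ facilities.

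\subsection*{Our contribution}
We show that, with fully private types, the answer depends on whether facilities can share a location. If they cannot, then truthfulness forces a dictator. If they can, then the optimal guarantees for a single facility extend without loss to any number of facilities.

In Section~\ref{sec:exclusive} we consider the exclusive model. For $k \geq 2$ and every set of $m \geq \max\{3,k\}$ candidates, we prove that each strategyproof mechanism with a finite ratio has a fixed agent who obtains a closest candidate whenever she approves a single facility (Theorem~\ref{thm:dictator}). In particular, the median cannot be used even when all agents approve the same single facility and there is no conflict to resolve. It follows that the ratio for the top-$\ell$ cost is at least
\begin{align} \label{eq:rho}
\rho_\ell =
\begin{cases}
3 & \text{if } \ell = 1, \\
2\ell & \text{if } 1 < \ell < n, \\
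2n-1 & \text{if } \ell = n.
\end{cases}
\end{align}
For two facilities, we give one mechanism that attains all these bounds at once. This settles the fully private version of the problem of \citeauthor{lotfi} for every top-$\ell$ cost, and shows that their assumption of public preferences cannot be dropped if the ratio for the social cost is to remain constant.

In Section~\ref{sec:shared} we consider the shared model with any number of facilities. We give a strategyproof mechanism, based on minimum cuts, that is $3$-approximate for all top-$\ell$ costs, and hence for all monotone symmetric norms (Theorems~\ref{thm:split-sp} and~\ref{thm:split-ratio}). No smaller constant is possible for the social cost or the max cost, even when $k=1$. We then allow the facilities to be placed anywhere on the line or on a tree. Here we prove that minimizing the social cost {\em exactly}, with suitable tie-breaking, is weakly group-strategyproof and $2$-approximate for all top-$\ell$ costs (Theorems~\ref{thm:lex-sp} and~\ref{thm:lex-ratio}). This lowers the ratios $2$ and $k$ of \citet{chen} and \citet{sha} to $1$, and removes their assumption that positions are public. Both mechanisms run in polynomial time.

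In Section~\ref{sec:connection} we connect the two models by letting each candidate host at most $\kappa$ facilities. With at least three candidates, the lower bound of $2n-1$ for the social cost holds for every $\kappa<k$.

\subsection*{Other related work}
Approximate mechanism design without money originates with \citet{procaccia}; see \citet{survey} for a survey. For one facility with candidate locations on the line, the best deterministic ratio is $3$ for both the social cost \citep{feldman} and the max cost \citep{tang}. \citet{han} study several top-$\ell$ costs at once, without incentives. In the {\em sum-variant}, an agent pays the total distance to her approved facilities. For two facilities at distinct candidates on the line and public preferences, the best ratios in that variant are $7$ for the social cost and $3$ for the max cost \citep{kvz,kv-metric}. For public positions and private preferences on a graph, see \citet{serafino} and \citet{kv-discrete}.

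The lower bound closest to ours is that of \citet{kv-metric}, who obtain $2n-1$ for the sum-variant with public preferences in {\em general} metric spaces. There, arbitrary rankings of the candidates can be realized, and the Gibbard--Satterthwaite theorem applies. On the line the rankings are single-peaked, so a different argument is needed. Feasible sets that are not Cartesian products are known to restrict strategyproof rules for several public goods: \citet{barbera-constraints} treat multidimensional single-peaked preferences, and \citet{svensson} derive dictatorship for separable preferences with arbitrary rankings in each coordinate. These results assume rich preference domains, whereas each of our agents has one position and ignores the facilities she does not approve.

We use several classical ideas. The dictatorship proof works with option sets, in the manner of \citet{border} and \citet{barbera-peleg}. Decomposing a location problem on the line into minimum cuts goes back to \citet{picard}, and we nest the cuts by the lattice argument of \citet{topkis}. Each cut is truthful for the same reason as approval voting with dichotomous preferences \citep{brams}. Our exchange argument on trees is in the spirit of discrete convexity \citep{murota}; \citet{dekel} proved a related truthfulness result for exact minimization in $L_1$ regression.

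\subsection*{Some useful notation and observations}
Let $t(i)$ and $s(i)$ be the closest and second-closest candidates to $x_i$, with ties broken to the left. To bound an approximation ratio, we fix an arbitrary feasible solution $\bo$ and write $\gamma_i = \cost_i(\bo)$. Note that $d(x_i,t(i)) \leq \gamma_i$. Two different agents are {\em neighbors} if they approve a common facility. Applying the triangle inequality through the location of that facility in $\bo$ gives
\begin{align} \label{eq:neighbors}
d(x_i,x_h) \leq \gamma_i + \gamma_h \qquad \text{for all neighbors } i,h.
\end{align}
If $\TC_\ell(\bw) \leq \rho \cdot \TC_\ell(\bo)$ for all $\ell$, then the same inequality holds for every monotone symmetric norm of the cost vectors. This is Ky Fan's dominance principle \citep[Chapter IV]{bhatia}, and it lets us consider only top-$\ell$ costs.

A mechanism is {\em unanimous} if it gives cost $0$ to all agents whenever some feasible solution does. A finite ratio for any top-$\ell$ cost implies unanimity. We will also use the following standard fact.

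\begin{observation} \label{obs:group}
Consider a strategyproof mechanism, and fix the reports of the agents outside a set $S$. When all agents of $S$ report $(z,\{j\})$, facility $F_j$ is at least as close to $z$ as it is under any other joint report of $S$.
\end{observation}

\begin{proof}
Start from the other report and switch the agents of $S$ to $(z,\{j\})$ one at a time. If a switch moved $F_j$ farther from $z$, then an agent of true type $(z,\{j\})$ would gain by undoing it.
\end{proof}

%%%%%%%%%%%
\section{Results for exclusive locations} \label{sec:exclusive}
%%%%%%%%%%%
We start with a mechanism for $k=2$, and then show that it cannot be improved. The mechanism, which we call {\sc Anchored-Dictator}, distinguishes two cases according to the report of agent $1$.
\begin{itemize}
    \item \textbf{(Case 1)} If $A_1 = \{1,2\}$, set $w_1 = t(1)$ and $w_2 = s(1)$.

    \item \textbf{(Case 2)} Otherwise, suppose that $A_1 = \{1\}$; the case $A_1=\{2\}$ is symmetric. Set $w_1 = t(1)$. For $i \in N_2$, let $t'(i)$ be the point of $C \setminus \{w_1\}$ closest to $x_i$, with ties broken to the left. Let $w_2$ be the point of the interval $[\min_{i \in N_2} t'(i), \max_{i \in N_2} t'(i)]$ closest to $s(1)$. If $N_2$ is empty, set $w_2 = s(1)$.
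\end{itemize}
The solution is feasible, because $w_2$ is either $s(1)$ or some $t'(i)$. The choice of $w_2$ resembles the one in the max cost mechanism of \citet{kvz} for the sum-variant.

\begin{theorem} \label{thm:anchored-sp}
For two facilities, {\sc Anchored-Dictator} is strategyproof.
\end{theorem}

\begin{proof}
Agent $1$ obtains her minimum cost over all feasible solutions. In (Case 1), nobody else affects the outcome. In (Case 2), an agent $i \neq 1$ affects neither $w_1$ nor $s(1)$, so she can gain only if $i \in N_2$ and $w_2 \neq t'(i)$. By symmetry, let $t'(i) < w_2$, which implies $x_i < w_2$. By the definition of $w_2$, we then have $s(1) \geq w_2$, and $t'(h) \geq w_2$ for some other agent $h \in N_2$. Whatever $i$ reports, $F_2$ is therefore placed at or to the right of $\min\{s(1),t'(h)\} \geq w_2$, and she does not gain.
\end{proof}

\begin{theorem} \label{thm:anchored-ratio}
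For two facilities and every $\ell \in [n]$, the approximation ratio of {\sc Anchored-Dictator} for the top-$\ell$ cost is at most $\rho_\ell$, as defined in \eqref{eq:rho}.
\end{theorem}

\begin{proof}
We first show that every agent $i$ satisfies
\begin{align} \label{eq:anchored}
\cost_i(\bw) \leq \gamma_i + 2 \max_{h \neq i} \gamma_h.
\end{align}
For $i=1$ this holds because $\cost_1(\bw) \leq \gamma_1$. Let $i \neq 1$ and $j \in A_i$. If $j \in A_1$, then \eqref{eq:neighbors} gives $d(x_i,w_j) \leq d(x_i,x_1) + \cost_1(\bw) \leq \gamma_i + 2\gamma_1$. Otherwise, we may assume that we are in (Case 2) with $j=2$, and there are two possibilities.
\begin{itemize}
    \item If $o_2 \neq w_1$, then $d(x_h,t'(h)) \leq \gamma_h$ for all $h \in N_2$. So $d(x_i,t'(i)) \leq \gamma_i$, and, by \eqref{eq:neighbors}, $d(x_i,t'(h)) \leq \gamma_i + 2\gamma_h$ for all $h \in N_2 \setminus \{i\}$. The bound follows, since $w_2$ lies in the interval spanned by these points.

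    \item If $o_2 = w_1 = t(1)$, then $o_1 \neq t(1)$, and so $d(x_1,s(1)) \leq \gamma_1$. Hence,
    $$d(x_i,t'(i)) \leq d(x_i,s(1)) \leq d(x_i,o_2) + d(t(1),x_1) + d(x_1,s(1)) \leq \gamma_i + 2\gamma_1.$$
    The bound follows, since $w_2$ lies between $s(1)$ and $t'(i)$.
\end{itemize}
Inequality \eqref{eq:anchored} gives the ratio $3$ for $\ell=1$. Let $\ell \geq 2$, let $\alpha \geq \beta$ be the two largest entries of $(\gamma_1,\dots,\gamma_n)$, and let $h$ be an agent with $\gamma_h = \alpha$. Note that $\alpha+\beta \leq \TC_\ell(\bo)$. Consider a set $S$ of $\ell$ agents. If $h \in S$, then
$$\sum_{i \in S} \cost_i(\bw) \leq \TC_\ell(\bo) + 2\beta + 2(\ell-1)\alpha \leq (2\ell-1) \cdot \TC_\ell(\bo).$$
If $h \notin S$, which requires $\ell<n$, then exchanging a member of $S$ for $h$ shows that $\sum_{i \in S}\gamma_i \leq \TC_\ell(\bo) - \alpha + \beta$. Therefore,
\[
\sum_{i \in S} \cost_i(\bw) \leq \TC_\ell(\bo) - \alpha + \beta + 2\ell\alpha \leq 2\ell \cdot \TC_\ell(\bo). \qedhere
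\]
\end{proof}

We now come to the main result of this section.

\begin{theorem} \label{thm:dictator}
Consider the exclusive model with $k \geq 2$ facilities and $m \geq \max\{3,k\}$ candidates. For every unanimous strategyproof mechanism there is an agent $a$ such that, in every profile in which $a$ approves a single facility, this facility is placed at a candidate closest to $x_a$.
\end{theorem}

Fix such a mechanism and a candidate $b \notin \{c_1,c_m\}$, and let $b^- < b < b^+$ be the candidates adjacent to $b$. For a non-empty set $T \subseteq N$, a {\em $T$-profile} is one in which the agents of $T$ approve only $F_1$ and have arbitrary positions, while all other agents report $(b,\{2\})$. Let $R(T)$ be the set of locations that $F_1$ takes over all $T$-profiles. Placing all agents of $T$ at one candidate and applying unanimity, we get
\begin{align} \label{eq:range}
R(N) = C \qquad \text{and} \qquad R(T) \supseteq C \setminus \{b\} \quad \text{for all non-empty } T \subseteq N.
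\end{align}
We say that $T$ is {\em winning} if $R(T) = C$. The next three lemmas show that some agent is winning on her own.

\begin{lemma} \label{lem:nogap}
Let a winning set $T$ be partitioned into non-empty sets $S$ and $S'$, and let $c \in C$. Let $O$ be the set of locations that $F_1$ takes over the $T$-profiles in which all agents of $S'$ are at $c$. Then $O$ contains $c$ and consists of consecutive candidates.
\end{lemma}

\begin{proof}
Since $R(T)=C$, Observation~\ref{obs:group} shows that $F_1$ is at a candidate closest to $z$ whenever all agents of $T$ report the same position $z$. In particular, $c \in O$.

Suppose that $u<v$ are successive elements of $O$ and that a candidate $q$ lies strictly between them. As $c \in O$, we may assume by symmetry that $c \leq u$. Choose $z$ with $\frac{u+v}{2} < z < \frac{q+v}{2}$, so that $d(z,q) < d(z,v) < d(z,u)$. Then $v$ is the unique point of $O$ closest to $z$, while every candidate closest to $z$ lies strictly between $u$ and $v$.

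Fix all agents of $S$ at $z$. If the agents of $S'$ report $c$, then $F_1$ is at $v$, by Observation~\ref{obs:group} for $S$. If they report $z$, then $F_1$ is strictly between $u$ and $v$, and hence closer to $c$. This contradicts Observation~\ref{obs:group} for $S'$.
\end{proof}

The next lemma uses the privacy of the approved sets. If an agent can keep $F_1$ away from $b$ by pretending to approve another facility, then she must be able to move $F_1$ to either side of $b$ without pretending.

\begin{lemma} \label{lem:critical}
Let $T$ be winning with $|T| \geq 2$, and let $i \in T$ be such that $T \setminus \{i\}$ is not winning. In every $T$-profile, $x_i = b^-$ implies $w_1 \leq b^-$, and $x_i = b^+$ implies $w_1 \geq b^+$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to prove the first implication. Let $S = T \setminus \{i\}$, and let $O$ be the set of locations that $F_1$ takes over the $T$-profiles with $x_i = b^-$. Choose $z$ with $\frac{b^-+b}{2} < z < \frac{b^-+b^+}{2}$. Then $b^-$ is the unique point of $C \setminus \{b\}$ closest to $z$, but $b$ is strictly closer to $z$ than $b^-$ is.

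Let all agents of $S$ report $(z,\{1\})$, and let the agents outside $T$ report $(b,\{2\})$. If $i$ also reports $(b,\{2\})$, we have an $S$-profile. Since $R(S) = C \setminus \{b\}$ by \eqref{eq:range}, Observation~\ref{obs:group} shows that $F_1$ is then at $b^-$. So, if the true type of $i$ is $(b^-,\{1\})$, she can obtain cost $0$ by misreporting. By strategyproofness, $F_1$ is also at $b^-$ when she reports $(b^-,\{1\})$.

Applying Observation~\ref{obs:group} to $S$ in this last profile gives $b \notin O$. By Lemma~\ref{lem:nogap}, $O$ consists of consecutive candidates and contains $b^-$. Hence it has no point to the right of $b^-$.
\end{proof}

\begin{lemma} \label{lem:singleton}
Some winning set consists of a single agent.
\end{lemma}

\begin{proof}
Since $N$ is winning, there is an inclusion-minimal winning set $T$. If $T$ contained two different agents $i$ and $h$, then Lemma~\ref{lem:critical} would apply to both. A $T$-profile with $x_i = b^-$ and $x_h = b^+$ would then have $b^+ \leq w_1 \leq b^-$, which is impossible.
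\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dictator}]
Apply Lemma~\ref{lem:singleton} with the roles of $F_1$ and $F_2$ exchanged. Together with strategyproofness, it gives an agent $a_b$ such that $F_2$ is at $b$ when $a_b$ reports $(b,\{2\})$ and everyone else reports $(b,\{1\})$. As locations are exclusive, $F_1$ is not at $b$ in this profile. Returning to the original roles, Observation~\ref{obs:group} shows that $N \setminus \{a_b\}$ is not winning. So Lemma~\ref{lem:critical} applies with $T=N$ and $i=a_b$.

The set of $N$-profiles does not depend on $b$. Taking $b = c_2$, we obtain an agent who forces $w_1 = c_1$ in every $N$-profile by reporting position $c_1$. Taking $b = c_{m-1}$, we obtain an agent who forces $w_1 = c_m$ by reporting position $c_m$. Two different agents could make these reports at the same time, so they are the same agent $a$.

Now consider any profile in which $a$ reports $(x_a,\{1\})$, and let $v$ be the location of $F_1$. Replace the reports of all other agents by $(v,\{1\})$. By Observation~\ref{obs:group}, $F_1$ stays at $v$. Against these reports, $a$ can obtain both $c_1$ and $c_m$. By Lemma~\ref{lem:nogap} with $T=N$ and $S=\{a\}$, she can therefore obtain every candidate. Strategyproofness implies that $v$ is a candidate closest to $x_a$.

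The same argument gives such an agent for each facility. If two facilities had different agents, these agents could send them to the same candidate. Hence one agent serves for all facilities.
\end{proof}

\begin{corollary} \label{cor:lower}
In the exclusive model with $k \geq 2$ and any set of $m \geq \max\{3,k\}$ candidates, every strategyproof mechanism has ratio at least $\rho_\ell$ for the top-$\ell$ cost. Thus, for $k=2$ and $m \geq 3$, {\sc Anchored-Dictator} is optimal for all $\ell$ simultaneously.
\end{corollary}

\begin{proof}
A mechanism with a finite ratio is unanimous, so it has an agent $a$ as in Theorem~\ref{thm:dictator}. Choose coordinates so that $0$ and $2$ are consecutive candidates. Let everyone approve only $F_1$, and let $x_a = 1-\varepsilon$ for a small $\varepsilon>0$. Then $w_1 = 0$, and we compare with placing $F_1$ at $2$.

If the other agents are at $3$, the ratio for the max cost is at least $3/(1+\varepsilon)$. If they are at $2$, the two cost vectors are $(1-\varepsilon,2,\dots,2)$ and $(1+\varepsilon,0,\dots,0)$. The ratio is then at least $2\ell/(1+\varepsilon)$ for $\ell<n$, and at least $(2n-1-\varepsilon)/(1+\varepsilon)$ for $\ell=n$. Letting $\varepsilon \to 0$ completes the proof.
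\end{proof}

These proofs use only the costs of agents who truly approve one facility. Hence Theorem~\ref{thm:dictator} and the lower bounds also hold in the sum-variant, and when each agent pays the distance to her nearest approved facility.

\begin{remark}
For every fixed $k$, the lower bound has the right order in $\ell$. Let the agents take turns in a fixed order. Each places her approved facilities that are still unplaced, one at a time, at her closest free candidate. Facilities that nobody approves are placed last. This is strategyproof, since each agent obtains her minimum cost given the earlier placements.

The usual doubling argument for serial dictatorship \citep[cf.][]{caragiannis} bounds the ratio. Let $\Delta = \MC(\bo)$. Maintain a feasible solution $\by$, initially $\bo$, that agrees with all placements so far, and let $D$ be the sum of $d(y_j,o_j)$ over the unplaced facilities. Suppose that agent $i$ places $F_j$, and let $e = d(y_j,o_j) \leq D$. Since $y_j$ is free, $d(x_i,w_j) \leq d(x_i,y_j) \leq \Delta+e$. So $d(w_j,o_j) \leq 2\Delta + D$ and $d(w_j,y_j) \leq 2\Delta+2e$. Update $\by$ by exchanging the contents of the locations $y_j$ and $w_j$. The new value of $D$ is at most $D - e + 2\Delta+2e \leq 2D+2\Delta$. Thus $D \leq (2^q-2)\Delta$ before the $q$-th placement, and $d(w_j,o_j) \leq 2^k\Delta$ for every approved facility. The ratio for the top-$\ell$ cost is therefore at most $2^k\ell+1$.
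\end{remark}

%%%%%%%%%%%
\section{Results for shared locations} \label{sec:shared}
%%%%%%%%%%%
Throughout this section $k$ is arbitrary. Feasibility no longer links the facilities, but the max-variant cost still does. For instance, let $C=\{0,1\}$, let two agents at $1$ approve everything, and let each facility have one further agent at $0$ who approves only it. Placing each facility at the median of its approvers has social cost $k$, whereas placing all of them at $0$ has social cost $2$.

\subsection{Candidate locations on the line}
We hold one vote for each gap between consecutive candidates, and this vote decides the side of all facilities together. For $g \in [m-1]$, agent $i$ is a {\em left} agent if $t(i) \leq c_g$, and a {\em right} agent otherwise. Think of a set $Y \subseteq [k]$ as the facilities that go to the right of the gap $(c_g,c_{g+1})$. We say that $Y$ {\em splits} a left agent $i$ if $A_i \cap Y \neq \varnothing$, and splits a right agent $i$ if $A_i \not\subseteq Y$. Let $\sigma_i^g(Y)$ be $1$ if $Y$ splits $i$ at gap $g$, and $0$ otherwise. Define
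$$U_g(Y) = \sum_{i \in N} \sigma_i^g(Y) + \frac{|Y|}{k+1}.$$
The last term is smaller than $1$ and only breaks ties. The mechanism {\sc Min-Split} has two steps.
\begin{itemize}
    \item \textbf{(Step 1)} For each $g \in [m-1]$, compute the set $Y_g$ that minimizes $U_g$.
    \item \textbf{(Step 2)} Place each facility $F_j$ at $c_{q+1}$, where $q$ is the number of gaps $g$ with $j \in Y_g$.
\end{itemize}

\begin{lemma} \label{lem:nested}
Each $U_g$ has a unique minimizer, and $Y_1 \supseteq \dots \supseteq Y_{m-1}$. Consequently, $w_j > c_g$ if and only if $j \in Y_g$.
\end{lemma}

\begin{proof}
For $g \leq g'$, any sets $Y,Y'$, and any agent $i$, we claim that
$$\sigma_i^g(Y \cup Y') + \sigma_i^{g'}(Y \cap Y') \leq \sigma_i^g(Y) + \sigma_i^{g'}(Y').$$
Suppose that $i$ is a left agent at both gaps. If $A_i$ meets $Y \cup Y'$ then it meets one of $Y,Y'$, and if it meets $Y \cap Y'$ then it meets both, so the claim holds. If $i$ is a right agent at both gaps, apply the same argument to the complements. Otherwise, $i$ is a right agent at $g$ and a left agent at $g'$, and the claim holds term by term.

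Summing over the agents and using $|Y \cup Y'| + |Y \cap Y'| = |Y|+|Y'|$, we get
$$U_g(Y \cup Y') + U_{g'}(Y \cap Y') \leq U_g(Y) + U_{g'}(Y').$$
So, if $Y$ minimizes $U_g$ and $Y'$ minimizes $U_{g'}$, then $Y \cup Y'$ also minimizes $U_g$. All minimizers of $U_g$ have the same size, because the size is determined by the fractional part of the minimum value. Hence $Y' \subseteq Y$. This gives uniqueness when $g=g'$ and nestedness when $g<g'$.
\end{proof}

Each $Y_g$ can be computed as a minimum cut. Join a source to each right agent, and each left agent to a sink, by arcs of capacity $1$. Add arcs of infinite capacity from each right agent to her approved facilities, and from each facility to the left agents that approve it. Join each facility to the sink by an arc of capacity $1/(k+1)$. The cheapest cut that has exactly the facilities of $Y$ on the source side has capacity $U_g(Y)$.

\begin{theorem} \label{thm:split-sp}
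In the shared model, {\sc Min-Split} is strategyproof for every $k$.
\end{theorem}

\begin{proof}
Suppose that agent $i$ misreports, and let $Y_g'$ be the sets computed after the misreport. Let $\sigma_i^g$ refer to her true type and $\tilde{\sigma}_i^g$ to her reported type. We first show that $\sigma_i^g(Y_g)=1$ implies $\sigma_i^g(Y_g')=1$. Suppose instead that $\sigma_i^g(Y_g)=1$ and $\sigma_i^g(Y'_g)=0$. The function $V = U_g - \sigma_i^g$ does not depend on the report of $i$. Since $Y_g$ is the unique minimizer of $U_g$, we have $V(Y_g)+1 < V(Y'_g)$. Then
$$V(Y_g) + \tilde{\sigma}_i^g(Y_g) \leq V(Y_g) + 1 < V(Y'_g) + \tilde{\sigma}_i^g(Y'_g),$$
which contradicts the choice of $Y'_g$.

Now let $F_j$ be an approved facility that determines the cost of $i$ under truthful reporting. If $w_j = t(i)$, her cost is already the minimum possible. Otherwise, by symmetry, let $w_j = c_{g+1} > t(i)$, which implies $x_i < c_{g+1}$. Then $i$ is a left agent at $g$ and is split by $Y_g$, so she is also split by $Y'_g$. After the misreport, some facility that she truly approves is therefore at or to the right of $c_{g+1}$, and her cost does not decrease.
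\end{proof}

\begin{theorem} \label{thm:split-ratio}
In the shared model, for every $k$ and every $\ell \in [n]$, the approximation ratio of {\sc Min-Split} for the top-$\ell$ cost is at most $3$.
\end{theorem}

\begin{proof}
We show that the mechanism solves a linear program whose dual is a matching problem, and then charge the cost of each agent to herself and to one of her partners.

\medskip
\noindent
{\bf The linear program.}
For $\by \in \mathbb{R}^k$, let $I_i(\by)$ be the smallest interval that contains $t(i)$ and all $y_j$ with $j \in A_i$. A point $\tau \in (c_g,c_{g+1})$ that is not a coordinate of $\by$ belongs to $I_i(\by)$ exactly when $\{j : y_j > \tau\}$ splits $i$ at gap $g$. Since $Y_g$ minimizes the number of split agents, integrating over $\tau$ and using Lemma~\ref{lem:nested} gives
\begin{align} \label{eq:span}
\sum_{i \in N} |I_i(\by)| \geq \sum_{g=1}^{m-1} (c_{g+1}-c_g) \sum_{i \in N} \sigma_i^g(Y_g) = \sum_{i \in N} |I_i(\bw)|.
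\end{align}
Write $I_i(\bw) = [t(i)-p_i,\, t(i)+r_i]$, and let $E$ be the set of ordered pairs of neighbors. We claim that $(p,r)$ is an optimal solution of
\begin{align} \label{eq:lp-line}
\min \sum_{i \in N} (p'_i + r'_i) \quad \text{subject to} \quad r'_i + p'_h \geq t(h)-t(i) \ \text{ for all } (i,h) \in E, \qquad p',r' \geq 0.
\end{align}
It is feasible, because $t(h)-p_h \leq w_j \leq t(i)+r_i$ for $j \in A_i \cap A_h$. Given any feasible $(p',r')$, set $y_j = \max_{h \in N_j} (t(h)-p'_h)$ for each facility with $N_j \neq \varnothing$, and place the other facilities arbitrarily. The constraints imply $I_i(\by) \subseteq [t(i)-p'_i,\, t(i)+r'_i]$ for all $i$. Optimality now follows from \eqref{eq:span}.

\medskip
\noindent
{\bf The matching.}
The dual of \eqref{eq:lp-line} is the maximum-weight fractional matching problem in the bipartite graph with a copy of $N$ on each side and edge set $E$, where $(i,h)$ has weight $t(h)-t(i)$. As the graph is bipartite, the dual has an integral optimal solution $\Pi \subseteq E$. Each agent occurs in $\Pi$ at most once as a first entry and at most once as a second entry. Complementary slackness gives the following.
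\begin{itemize}
    \item If $(i,h) \in \Pi$, then $t(i)+r_i = t(h)-p_h$.
    \item If $r_i>0$, then $(i,h) \in \Pi$ for some $h$. If $p_i>0$, then $(h,i) \in \Pi$ for some $h$.
\end{itemize}

\medskip
\noindent
{\bf The charging.}
Let $\delta_i = t(i)-x_i$, so that $|\delta_i| \leq \gamma_i$. Consider an agent $i$ with $\cost_i(\bw) > \gamma_i$. Her approved facilities lie in $I_i(\bw)$, so $\cost_i(\bw) \leq \max\{r_i+\delta_i,\, p_i-\delta_i\}$. If the first term attains the maximum, then $r_i>0$ and there is a pair $(i,h) \in \Pi$. In this case $t(i)+r_i \leq t(h)$, and \eqref{eq:neighbors} gives
\begin{align} \label{eq:charge-right}
\cost_i(\bw) \leq t(h) - x_i = (x_h - x_i) + \delta_h \leq \gamma_i + (\gamma_h+\delta_h).
\end{align}
Otherwise, $p_i>0$ and there is a pair $(h,i) \in \Pi$. Then $t(i)-p_i \geq t(h)$, and
\begin{align} \label{eq:charge-left}
\cost_i(\bw) \leq x_i - t(h) = (x_i-x_h) - \delta_h \leq \gamma_i + (\gamma_h-\delta_h).
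\end{align}
In both cases we say that $i$ {\em charges} $h$. Since $\Pi$ is a matching, each agent $h$ is charged at most once through \eqref{eq:charge-right} and at most once through \eqref{eq:charge-left}. The amounts $\gamma_h+\delta_h$ and $\gamma_h-\delta_h$ are non-negative and sum to $2\gamma_h$.

Let $S$ be a set of $\ell$ agents, and let $H$ be the set of agents charged by members of $S$. Then $|H| \leq \ell$, and
\[
\sum_{i \in S} \cost_i(\bw) \leq \sum_{i \in S}\gamma_i + 2\sum_{h \in H} \gamma_h \leq 3 \cdot \TC_\ell(\bo). \qedhere
\]
\end{proof}

The known single-facility lower bounds \citep{feldman,tang} show that the constant $3$ cannot be lowered for the social cost or the max cost. We recall the construction.

\begin{example}
Take any strategyproof mechanism for $C=\{0,2\}$ and two agents. Let both approve only $F_1$, with positions $1-\varepsilon$ and $1+\varepsilon$. By symmetry, suppose that $w_1=0$. The second agent prefers location $2$, so $w_1$ must remain $0$ whatever she reports. If her position is $2$, the social cost is $3-\varepsilon$. If it is $3$, the max cost is $3$. In each case the optimum for that objective is $1+\varepsilon$. \hfill $\qed$
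\end{example}

\subsection{Unrestricted locations on the line and on trees}
Now let $X$ be the real line or a finite tree whose edges are segments of positive length, with the path metric $d$. Agents and facilities may be at any points of $X$, so every $\by \in X^k$ is feasible. The mechanism {\sc Lex-Optimum} returns a solution that lexicographically minimizes
$$\Phi(\by) = \big(\SC(\by), \cost_1(\by), \dots, \cost_n(\by)\big),$$
with any remaining ties broken arbitrarily. A minimizer exists by continuity and compactness; on the line, it suffices to consider the interval spanned by the reported positions.

To prove truthfulness, we move two solutions towards each other, with all moving facilities traveling at the same speed. Given solutions $\by,\by'$ and a small $\delta>0$, the {\em $\delta$-step from $\by$ towards $\by'$} is the solution obtained from $\by$ by moving each facility with $y_j \neq y'_j$ a distance $\delta$ along the path from $y_j$ to $y'_j$.

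\begin{lemma} \label{lem:step}
Let $f$ be the cost function of any type $(x,A)$, and let $\by,\by' \in X^k$. For all sufficiently small $\delta>0$, the $\delta$-step $\bu$ from $\by$ towards $\by'$ satisfies
$$f(\bu) \leq f(\by) + \delta \cdot \sgn\big(f(\by')-f(\by)\big),$$
where $\sgn(0)=0$.
\end{lemma}

\begin{proof}
We bound $d(x,u_j)$ for each $j \in A$. If $d(x,y_j) < f(\by)$, then $d(x,u_j) \leq d(x,y_j)+\delta \leq f(\by)-\delta$ for small $\delta$. So suppose that $d(x,y_j) = f(\by)$. Along any path in $X$, the distance to $x$ first decreases at unit rate and then increases at unit rate, where either part may be empty.
\begin{itemize}
    \item If $f(\by') > f(\by)$, the triangle inequality gives $d(x,u_j) \leq f(\by)+\delta$.
    \item If $f(\by') = f(\by)$, both ends of the path from $y_j$ to $y'_j$ are within distance $f(\by)$ of $x$, and hence so is $u_j$.
    \item If $f(\by') < f(\by)$, then $d(x,y'_j) < d(x,y_j)$. The decreasing part of the path thus has positive length, and $d(x,u_j) = f(\by)-\delta$ for small $\delta$. \qedhere
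\end{itemize}
\end{proof}

\begin{theorem} \label{thm:lex-sp}
For shared, unrestricted locations on the line or a tree, {\sc Lex-Optimum} is weakly group-strategyproof for every $k$.
\end{theorem}

\begin{proof}
Suppose that a non-empty set $S$ of agents changes the outcome from $\bw$ to $\bw'$ by misreporting, and that all its members strictly gain. Let $f_i$ and $f'_i$ be the cost functions of the true and reported types of agent $i$, so $f'_i = f_i$ for $i \notin S$. Let $\Phi$ and $\Phi'$ be the objective vectors of the true and reported profiles.

Take $\delta>0$ small enough for Lemma~\ref{lem:step} to apply to all these functions in both directions. Let $\bu$ be the $\delta$-step from $\bw$ towards $\bw'$, and let $\bu'$ be the $\delta$-step from $\bw'$ towards $\bw$. We claim that
\begin{align} \label{eq:exchange}
\big(f_i(\bu)-f_i(\bw)\big) + \big(f'_i(\bu')-f'_i(\bw')\big) \leq 0 \qquad \text{for all } i \in N.
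\end{align}
For $i \notin S$, the two signs in Lemma~\ref{lem:step} cancel. For $i \in S$, the first difference is at most $-\delta$, because $f_i(\bw')<f_i(\bw)$. The second is at most $\delta$, whatever type she reported.

By \eqref{eq:exchange}, the vector
$$\big(\Phi(\bu)-\Phi(\bw)\big) + \big(\Phi'(\bu')-\Phi'(\bw')\big)$$
has no positive coordinate. However, both summands are lexicographically non-negative, by the choice of $\bw$ and $\bw'$. The first is non-zero, since $f_i(\bu)<f_i(\bw)$ for $i \in S$. Their sum is therefore lexicographically positive, a contradiction.
\end{proof}

\begin{theorem} \label{thm:lex-ratio}
For shared, unrestricted locations on the line or a tree, {\sc Lex-Optimum} has approximation ratio $1$ for the social cost and at most $2$ for every top-$\ell$ cost. It can be computed in polynomial time.
\end{theorem}

\begin{proof}
The first claim holds by definition. Consider the linear program
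\begin{align} \label{eq:lp-tree}
\min \sum_{i \in N} q_i \quad \text{subject to} \quad q_i+q_h \geq d(x_i,x_h) \ \text{ for all neighbors } i,h, \qquad q \geq 0.
\end{align}
By \eqref{eq:neighbors}, the cost vector of any solution is feasible. Conversely, let $q$ be feasible. For each $j$, the closed balls of radius $q_i$ around $x_i$, for $i \in N_j$, are pairwise intersecting subtrees. By the Helly property of subtrees they have a common point, and we place $F_j$ there. This gives a solution in which each agent $i$ has cost at most $q_i$. Hence the cost vector of $\bw$ is the lexicographically smallest optimal solution of \eqref{eq:lp-tree}. It can be found by solving $n+1$ linear programs, after which the balls can be intersected edge by edge.

An optimal dual solution consists of weights $z_{ih} = z_{hi} \geq 0$ on pairs of neighbors, with $\sum_h z_{ih} \leq 1$ for all $i$. By complementary slackness, $\sum_h z_{ih} = 1$ whenever $\cost_i(\bw)>0$, and $\cost_i(\bw)+\cost_h(\bw) = d(x_i,x_h)$ whenever $z_{ih}>0$. Together with \eqref{eq:neighbors}, this gives, for every agent $i$,
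$$\cost_i(\bw) \leq \sum_h z_{ih} \cdot d(x_i,x_h) \leq \gamma_i + \sum_h z_{ih} \gamma_h.$$
Sum this over a set $S$ of $\ell$ agents. The first terms contribute at most $\TC_\ell(\bo)$. In the second terms, $\gamma_h$ has coefficient $\sum_{i \in S} z_{ih} \in [0,1]$, and these coefficients sum to at most $\ell$. So the second terms also contribute at most $\TC_\ell(\bo)$.
\end{proof}

The factor $2$ is optimal for the max cost already for one facility on the line \citep{procaccia}. The result does not extend to all networks: on a circle, every strategyproof single-facility rule that can select every point is dictatorial \citep{schummer}.

%%%%%%%%%%%
\section{A connection between the exclusive and the shared model} \label{sec:connection}
%%%%%%%%%%%
We return to a finite set of candidates on the line, and suppose that each can host at most $\kappa$ facilities, where $\kappa$ is a positive integer with $\kappa m \geq k$. The exclusive model is the case $\kappa=1$, and the shared model is the case $\kappa \geq k$. The lower bound for the social cost persists as long as the capacity rules out any solution at all.

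\begin{theorem} \label{thm:capacity}
Let $m \geq 3$. If $\kappa \geq k$, then some strategyproof mechanism has approximation ratio at most $3$ for the social cost. If $\kappa<k$, then every strategyproof mechanism has approximation ratio at least $2n-1$ for the social cost.
\end{theorem}

\begin{proof}
The first claim follows from Theorems~\ref{thm:split-sp} and~\ref{thm:split-ratio}. For the second, consider a strategyproof mechanism with a finite ratio, and fix a candidate $b \notin \{c_1,c_m\}$. Define $T$-profiles as in Section~\ref{sec:exclusive}, except that the agents outside $T$ now report the type $\theta = (b,\{2,\dots,\kappa+1\})$. For each candidate $c \neq b$, some feasible solution has $F_1$ at $c$ and $F_2,\dots,F_{\kappa+1}$ at $b$. So unanimity again gives \eqref{eq:range}. The proofs of Lemmas~\ref{lem:nogap}--\ref{lem:singleton} use only \eqref{eq:range} and strategyproofness, and remain valid with $\theta$ in place of $(b,\{2\})$. Hence some set $\{a\}$ is winning.

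Choose coordinates, reflecting the line if needed, so that $b=0$ and a nearest other candidate is at $2$. Let $a$ have type $(1-\varepsilon,\{1\})$, and let all other agents have type $\theta$. Since $\{a\}$ is winning, strategyproofness forces $w_1=0$. One of $F_2,\dots,F_{\kappa+1}$ must then be elsewhere, so each of the other $n-1$ agents has cost at least $2$. The social cost is thus at least $2n-1-\varepsilon$. Placing $F_1$ at $2$ and $F_2,\dots,F_{\kappa+1}$ at $0$ gives social cost $1+\varepsilon$, and the bound follows as $\varepsilon \to 0$.
\end{proof}

%%%%%%%%%%%
\section{Open problems} \label{sec:open}
%%%%%%%%%%%
Our two mechanisms for the shared model cover candidate locations on the line and unrestricted locations on trees. We do not know whether a ratio independent of both $n$ and $k$ is possible for candidate locations on a tree. In the exclusive model, the bounds are exact for two facilities, but for more facilities they differ by a factor that is exponential in $k$. Our lower bounds concern deterministic mechanisms only, and the best randomized ratios with fully private types remain to be determined. Finally, Theorem~\ref{thm:dictator} uses agents that misreport their position and their approved set together. It would be interesting to know which forms of partial verification restore a constant ratio for the social cost.

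\begin{thebibliography}{99}

\bibitem[Barber\`a et~al.(1997)]{barbera-constraints}
S.~Barber\`a, J.~Mass\'o, and A.~Neme.
Voting under constraints.
{\em Journal of Economic Theory}, 76(2), 1997.

\bibitem[Barber\`a and Peleg(1990)]{barbera-peleg}
S.~Barber\`a and B.~Peleg.
Strategy-proof voting schemes with continuous preferences.
{\em Social Choice and Welfare}, 7(1), 1990.

\bibitem[Bhatia(1997)]{bhatia}
R.~Bhatia.
{\em Matrix Analysis}.
Springer, 1997.

\bibitem[Border and Jordan(1983)]{border}
K.~C. Border and J.~S. Jordan.
Straightforward elections, unanimity and phantom voters.
{\em Review of Economic Studies}, 50(1), 1983.

\bibitem[Brams and Fishburn(1978)]{brams}
S.~J. Brams and P.~C. Fishburn.
Approval voting.
{\em American Political Science Review}, 72(3), 1978.

\bibitem[Caragiannis et~al.(2016)]{caragiannis}
I.~Caragiannis, A.~Filos-Ratsikas, S.~K.~S. Frederiksen, K.~A. Hansen, and Z.~Tan.
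Truthful facility assignment with resource augmentation: An exact analysis of serial dictatorship.
In {\em WINE}, 2016.

\bibitem[Chan et~al.(2021)]{survey}
H.~Chan, A.~Filos-Ratsikas, B.~Li, M.~Li, and C.~Wang.
Mechanism design for facility location problems: A survey.
In {\em IJCAI}, 2021.

\bibitem[Chen et~al.(2020)]{chen}
Z.~Chen, K.~C.~K. Fong, M.~Li, K.~Wang, H.~Yuan, and Y.~Zhang.
Facility location games with optional preference.
{\em Theoretical Computer Science}, 847, 2020.

\bibitem[Dekel et~al.(2010)]{dekel}
O.~Dekel, F.~Fischer, and A.~D. Procaccia.
Incentive compatible regression learning.
{\em Journal of Computer and System Sciences}, 76(8), 2010.

\bibitem[Feldman et~al.(2016)]{feldman}
M.~Feldman, A.~Fiat, and I.~Golomb.
On voting and facility location.
In {\em EC}, 2016.

\bibitem[Han et~al.(2023)]{han}
Y.~Han, C.~Jerrett, and E.~Anshelevich.
Optimizing multiple simultaneous objectives for voting and facility location.
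In {\em AAAI}, 2023.

\bibitem[Kanellopoulos and Voudouris(2026a)]{kv-discrete}
P.~Kanellopoulos and A.~A. Voudouris.
Discrete truthful heterogeneous two-facility location: The line and beyond.
arXiv:2607.21046, 2026.

\bibitem[Kanellopoulos and Voudouris(2026b)]{kv-metric}
P.~Kanellopoulos and A.~A. Voudouris.
Truthful two-facility location with candidate locations in metric spaces.
arXiv:2610.18006, 2026.

\bibitem[Kanellopoulos et~al.(2025)]{kvz}
P.~Kanellopoulos, A.~A. Voudouris, and R.~Zhang.
Truthful two-facility location with candidate locations.
{\em Theoretical Computer Science}, 2025. arXiv:2305.07525.

\bibitem[Lotfi and Voudouris(2024)]{lotfi}
M.~Lotfi and A.~A. Voudouris.
On truthful constrained heterogeneous facility location with max-variant cost.
{\em Operations Research Letters}, 52:107060, 2024.

\bibitem[Murota(2003)]{murota}
K.~Murota.
{\em Discrete Convex Analysis}.
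SIAM, 2003.

\bibitem[Picard and Ratliff(1978)]{picard}
J.-C. Picard and H.~D. Ratliff.
A cut approach to the rectilinear distance facility location problem.
{\em Operations Research}, 26(3), 1978.

\bibitem[Procaccia and Tennenholtz(2013)]{procaccia}
A.~D. Procaccia and M.~Tennenholtz.
Approximate mechanism design without money.
{\em ACM Transactions on Economics and Computation}, 1(4), 2013.

\bibitem[Schummer and Vohra(2002)]{schummer}
J.~Schummer and R.~V. Vohra.
Strategy-proof location on a network.
{\em Journal of Economic Theory}, 104(2), 2002.

\bibitem[Serafino and Ventre(2016)]{serafino}
P.~Serafino and C.~Ventre.
Heterogeneous facility location without money.
{\em Theoretical Computer Science}, 636, 2016.

\bibitem[Sha et~al.(2025)]{sha}
X.~Sha, S.~Bao, H.~Chan, V.~Chau, K.~C.~K. Fong, and M.~Li.
Facility location games with optional preferences: A revisit.
In {\em AAAI}, 2025.

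\bibitem[Svensson and Torstensson(2008)]{svensson}
L.-G. Svensson and P.~Torstensson.
Strategy-proof allocation of multiple public goods.
{\em Social Choice and Welfare}, 30(2), 2008.

\bibitem[Tang et~al.(2020)]{tang}
Z.~Tang, C.~Wang, M.~Zhang, and Y.~Zhao.
Mechanism design for facility location games with candidate locations.
In {\em COCOA}, 2020.

\bibitem[Topkis(1978)]{topkis}
D.~M. Topkis.
Minimizing a submodular function on a lattice.
{\em Operations Research}, 26(2), 1978.

\bibitem[Zhao et~al.(2022)]{zhao}
Q.~Zhao, W.~Liu, Q.~Fang, and Q.~Nong.
Constrained heterogeneous two-facility location games with max-variant cost.
arXiv:2207.03026, 2022.

\end{thebibliography}

\end{document}
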